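# Censoring Costs a Constant Factor in Matrix Size in the Gaussian Latent Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent block models cluster the rows and the columns of a matrix at the same time. The Gaussian latent block model remains identifiable when its entries are censored at detection limits, but identifiability does not say how much more data censoring requires. We show that a constant factor suffices. The distribution of any real statistic of a complete $n\times m$ matrix can be reproduced, to any prescribed accuracy, from a censored $Cn\times Cm$ matrix. The construction uses neither the parameters nor the labels. For bounded block parameters and class proportions bounded below, $C$ does not depend on the statistic, on $n$ and $m$, or on the separation between blocks. Every estimator, test, confidence bound and rule for selecting class numbers therefore has an equally accurate censored counterpart at the larger size. The proof writes the law of a complete column as a signed combination of laws of columns assembled from independent pieces. The enlargement is necessary: at a common size, censoring can turn two asymptotically singular models into asymptotically identical ones.

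## 1 Introduction

Assays that measure many analytes often record a value only when it lies between two detection limits. The resulting matrix mixes exact values with censored reports. The latent block model (LBM) describes a matrix through unobserved row and column classes, with one distribution for each pair of classes (Govaert and Nadif, 2003). Fang, Liu and Zhang (2026) introduced the censored Gaussian LBM and proved a reporting equivalence: two parameter values give the same law to the reports if and only if they give the same law to the complete matrix. Their proof continues the density analytically from the event that every cell is exact. That event has exponentially small probability, so the argument does not say whether a question that a complete matrix can answer can also be answered by a censored matrix of comparable size. They also computed the Fisher information of one report, which measures the loss when the labels are known. Their simulations show that treating the labels as known is inadequate under weak signal.

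Existing quantitative results concern a particular task or signal scale. For independent censored observations, Tai and Aragam (2023) estimated univariate Gaussian mixtures with known variance, and Bhattacharyya et al. (2025) estimated one multivariate Gaussian. For uncensored LBMs at a fixed parameter, Brault, Keribin and Mariadassou (2020) showed that the labels can asymptotically be treated as known. For rank-one signals with entries of order $n^{-1/2}$, the leading term of the mutual information depends on the observation channel only through its Fisher information (Krzakala, Xu and Zdeborová, 2016). The cost of missing entries has been studied for estimating a block mean matrix (Gao et al., 2016) and for clustering (Even, 2026). In a general LBM, some classes may be recovered exactly, others partly and others not at all. We know of no comparison of censored and complete matrices that covers all these cases.

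This article gives such a comparison. First, we prove that any real statistic of the complete matrix can be reproduced in distribution from a censored matrix that is larger by a constant factor, simultaneously for all parameter values. Second, we deduce that censoring changes the matrix size needed for estimation, testing and selection of class numbers by at most a constant factor. This holds even for problems whose optimal complete-data rate is unknown. Third, we show that no such comparison holds at a common size, and that the cost can exceed the one suggested by the Fisher information of a cell.

Section 2 defines the model and states the main result. Section 3 constructs the censored statistic. Section 4 gives two examples that limit possible improvements, and Section 5 discusses what remains open. All proofs are in the Supplementary Appendix.

## 2 Censored and complete Gaussian latent block models

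### 2.1 Latent classes and reporting design

The row labels $Z_1,\dots,Z_n$ and column labels $W_1,\dots,W_m$ are independent, with class proportions $\pi$ and $\rho$. For $s=(\mu,\sigma^2)$, let $p_s$ be the $\mathcal N(\mu,\sigma^2)$ density. Given the labels, the cells $Y_{ij}$ are independent, and a cell with $Z_i=k$ and $W_j=\ell$ has density $p_{k\ell}=p_{s_{k\ell}}$. The parameter is $\theta=(\pi,\rho,(s_{k\ell}))$. The analyst observes the reports $D_{ij}=R_{ij}(Y_{ij})$. Write $\mathbb P^Y_{\theta,n,m}$ and $\mathbb P^D_{\theta,n,m}$ for the laws of the complete and the reported matrix.

Fix integers $K,L\ge1$ and a constant $\kappa\ge2$.

**Assumption 1 (Type I design).** Each rule $R_{ij}$ is measurable and fixed in advance. There is a known open interval $I_{ij}\subset[-\kappa,\kappa]$ of length at least $1/\kappa$ such that $R_{ij}(y)=y$ for $y\in I_{ij}$ and $R_{ij}(y)\notin I_{ij}$ for $y\notin I_{ij}$.

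**Assumption 2 (Bounded parameters).** There are at most $K$ row classes and at most $L$ column classes. All class proportions are at least $1/\kappa$, and all $s_{k\ell}$ lie in $\mathcal S=[-\kappa,\kappa]\times[1/\kappa,\kappa]$.

Assumption 1 is a uniform version of the design condition of Fang, Liu and Zhang (2026). It allows left, right and two-sided censoring, with limits that vary between cells. Let $\Theta$ be the set of parameters satisfying Assumption 2. Blocks may coincide, or be arbitrarily close at any number of different scales.

### 2.2 Comparison of the two experiments

Statistics may use independent auxiliary randomness.

**Theorem 1 (Reproduction of complete-data statistics).** *For every $\varepsilon>0$ there is an integer $C=C(K,L,\kappa,\varepsilon)$ with the following property. Let $n,m\ge1$, and let $T$ be any real statistic of a complete $n\times m$ matrix. For every design satisfying Assumption 1, there is a statistic $\widetilde T$ of the reported $Cn\times Cm$ matrix such that*

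$$
\sup_{\theta\in\Theta}\ \sup_{t\in\mathbb R}\ \Big|\mathbb P^D_{\theta,Cn,Cm}(\widetilde T\le t)-\mathbb P^Y_{\theta,n,m}(T\le t)\Big|\le\varepsilon .
$$

*If $n\le m$, the bound also holds conditionally on any value of $(Z_1,\dots,Z_n)$.*

No regularity is required of $T$. It may be a coordinate of the maximum likelihood estimator, a likelihood ratio, a confidence bound, or the output of an iterative algorithm. The same $\widetilde T$ works for every $\theta$, so any adaptivity of $T$ is retained. In the terminology of Torgersen (1991), the censored experiment has arbitrarily small deficiency relative to the smaller complete experiment, for any fixed number of decisions.

**Corollary 1 (Inference under censoring).** *The constant $C(K,L,\kappa,\varepsilon)$ can be chosen so that the following hold for all $n$ and $m$.*

*(a) For every complete-data rule with finitely many decisions, there is a rule based on the $Cn\times Cm$ reports that takes each decision with the same probability up to $\varepsilon$, for every $\theta\in\Theta$.*

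*(b) For every real estimator $T$ there is $\widetilde T$ such that, for every $\theta\in\Theta$ and every interval $E$,*

$$
\mathbb P^Y_{\theta,n,m}(T\in E)\ge\tfrac23\quad\Longrightarrow\quad \mathbb P^D_{\theta,Cn,Cm}(\widetilde T\in E)\ge1-\varepsilon .
$$

*(c) For all $\theta,\theta'\in\Theta$, the total variation distances satisfy*

$$
\mathrm{TV}(\mathbb P^Y_{\theta,n,m},\mathbb P^Y_{\theta',n,m})\ge\varepsilon\quad\Longrightarrow\quad \mathrm{TV}(\mathbb P^D_{\theta,Cn,Cm},\mathbb P^D_{\theta',Cn,Cm})\ge1-\varepsilon .
$$

Part (a) covers tests of composite hypotheses and selection of the class numbers. Part (c) is a finite-sample form of reporting equivalence. Part (b) transfers minimax rates. Take any real functional of $\theta$ and any subset of $\Theta$, and let $e^Y$ and $e^D$ be the smallest errors attainable with probability $2/3$ uniformly over that subset. Then

$$
e^Y(Cn,Cm)\le e^D(Cn,Cm)\le e^Y(n,m).
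$$

## 3 Construction of the censored statistic

By transposition, assume $n\le m$. By splitting classes and enlarging $\kappa$, assume that there are exactly $K$ row classes and $L$ column classes. The letters $B$ and $c$ denote positive constants that depend only on $(K,L,\kappa)$ and may change between occurrences.

Given the row labels, the columns of the complete matrix are independent with density

$$
q=\sum_{\ell=1}^L\rho_\ell\,q_\ell,\qquad q_\ell=\bigotimes_{i=1}^np_{Z_i\ell}.
$$

We estimate $q$ from a bounded expected number of censored columns. The estimate has negligible bias, and its error against any test function is bounded independently of $n$. Products of independent estimates then give the law of $T$.

Take $C=2C'$. We use the two diagonal submatrices of size $C'n\times C'm$, which are independent. Each has $\nu=C'^2nm$ cells.

### 3.1 Surrogate cells

Fix a finite list $\mathcal I$ of intervals, depending only on $\kappa$, such that every $I_{ij}$ contains one of them. Let $\|f\|$ be the $L^2(\mathbb R)$ norm, and put $\|f\|_s^2=\int f^2/p_s$.

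Let $S$ be a set of at most $J$ points in $\mathcal S^+=[-2\kappa,2\kappa]\times[1/(2\kappa),2\kappa]$, and let $V$ be the span of $\{p_s:s\in S\}$. Order the points by log variance and cut at every gap larger than $1/(4J)$. We call the resulting groups *bands*. Variances in one band differ by a factor of at most $e^{1/4}$.

Let $V_b$ be the span of the densities in band $b$, and let $\Pi_b:V\to V_b$ keep the terms in that band. A point $s=(\mu,\sigma^2)\in\mathcal S^+$ is *compatible* with $b$ if every variance in $b$ is at most $3\sigma^2/2$. Bands are needed because $\|p_{s'}\|_s$ is infinite when $\sigma'^2\ge2\sigma^2$.

**Lemma 1 (Gaussian sums seen through a window).** *There is $B_0=B_0(J,\kappa)$ such that, for every such $S$, every $f\in V$, every $I\in\mathcal I$, and every $s$ compatible with $b$,*

$$
\|f\|_\infty+\|f\|\le B_0\|f\|_{L^2(I)},\qquad \|\Pi_bf\|_s\le B_0\|f\| .
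$$

The points of $S$ need not be separated. The lemma allows each report to be turned into a bounded, nearly unbiased estimate of the whole density of its block.

**Lemma 2 (Surrogate cells).** *There is $J=J(K,L,\kappa)$ for which one can compute a set $S$ as above from the first submatrix, and a randomized surrogate $X_{ij}\in V$ from each report of the second, with the following properties. They hold on an event of the first submatrix whose probability tends to one as $C'\to\infty$, uniformly in $\theta,n,m$ and the design.*

*(a) Each block has a band $b_{k\ell}$ with which $s_{k\ell}$ is compatible, and a function $\tilde p_{k\ell}\in V_{b_{k\ell}}$ such that*

$$
\int\tilde p_{k\ell}=1,\qquad\|\tilde p_{k\ell}-p_{k\ell}\|_{s_{k\ell}}\le B\nu^{-2}.
$$

*(b) Each block has a finitely supported law $\mathcal L_{k\ell}$ on $\{f\in V:\|f\|\le B\}$ with mean $\tilde p_{k\ell}$. Given the labels, the surrogates are independent, and the law of $X_{ij}$ is within $B\nu^{-2}$ of $\mathcal L_{Z_iW_j}$ in total variation.*

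From now on we condition on the first submatrix, on this event. At a total variation cost of $B/\nu$, we also assume that $X_{ij}$ has exactly the law $\mathcal L_{Z_iW_j}$.

### 3.2 A recombination identity

The product of the $n$ surrogates in a column is nearly unbiased for $q$, but its variance can grow exponentially in $n$. Averaging several columns of one class before taking the product would prevent this growth. Under weak signal, however, columns of one class cannot be identified. We obtain the same expectation from columns with independent classes by using signed weights.

Consider $r$ slots and a set partition $P$ of $\{1,\dots,r\}$. Let $\Lambda_P^\rho$ be the law of $(\ell_1,\dots,\ell_r)$ when each part of $P$ receives an independent label from $\rho$. Let $\Lambda_*^\rho$ be the law when all slots share one label from $\rho$.

**Lemma 3 (Recombination).** *There is $r_0=r_0(L)$ with the following property. For $r\ge1$, let $\mathcal P$ be the set of partitions of $\{1,\dots,r\}$ whose parts have at most $r_0$ elements. There is $B_r=B_r(L,\kappa)$ such that the sets*

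$$
\mathcal C(\rho)=\Big\{\xi\in[-B_r,B_r]^{\mathcal P}:\ \sum_{P\in\mathcal P}\xi_P\Lambda_P^\rho=\Lambda_*^\rho\Big\}
$$

*satisfy $\mathcal C(\rho)\cap\mathcal C(\rho')\ne\varnothing$ for all probability vectors $\rho,\rho'$ with entries at least $1/\kappa$.*

Comparing total masses gives $\sum_P\xi_P=1$. For two equally likely classes, the simplest such identity is $\mathrm Ex^3=3\,\mathrm Ex\,\mathrm Ex^2-2(\mathrm Ex)^3$, valid for every function $x$ of the class. What matters is that the parts stay bounded as $r$ grows, so each column carries little weight in an average over slots.

### 3.3 Estimation of the column density

Call rows $1,\dots,n$ of the second submatrix the *target rows*. Reserve two further sets of rows, $\mathcal R_1$ and $\mathcal R_2$, each of size $N\ge n$, and reserve $N$ pilot columns. For each column class, define its mean vector and its band pattern by

$$
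v_\ell=(\tilde p_{Z_i\ell})_{i\in\mathcal R_1}\in V^{\mathcal R_1},\qquad \gamma_\ell=(b_{Z_i\ell})_{i\in\{1,\dots,n\}\cup\mathcal R_2}.
$$

Let $\Gamma=\{\gamma_1,\dots,\gamma_L\}$. The function $\chi_b(f)=\int\Pi_bf$ is bounded on the surrogates by a constant $B_1\ge1$. Its mean under $\mathcal L_{k\ell}$ is $\mathbb I\{b_{k\ell}=b\}$.

**Lemma 4 (Pilot columns).** *For any fixed target labels, the following hold with probability at least $1-BN^Le^{-cN}$.*

*(a) Every row class has at least $N/(2\kappa)$ rows in each of $\mathcal R_1$ and $\mathcal R_2$.*

*(b) The pilot columns yield an orthogonal projection $H$ on $V^{\mathcal R_1}$, of rank at most $L$, with $\|v_\ell-Hv_\ell\|\le B$ for all $\ell$.*

*(c) The pilot columns yield the set $\Gamma$ exactly.*

We now also condition on all row labels and on the pilot columns, on this event. The remaining columns are independent and identically distributed.

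Take a group of $r$ of them and a partition $P\in\mathcal P$. Assign a different column to each part of $P$. Let $X_i^u$ be the surrogate in row $i$ of the column serving slot $u$, and let $\ell_u$ be the class of that column. Then $(\ell_1,\dots,\ell_r)$ has law $\Lambda_P^\rho$. The estimate is built in four steps.

**(1) Agreement weight.** Draw two independent uniformly random maps $\alpha,\alpha':\mathcal R_1\to\{1,\dots,r\}$, and put $x_i=X_i^{\alpha(i)}$. For $\tau\in\{\alpha,\alpha'\}$, let

$$
\Delta(\tau)=\max_{u,u'}\Big\|H\big((\mathbb I\{\tau(i)=u\}-\mathbb I\{\tau(i)=u'\})\,x_i\big)_{i\in\mathcal R_1}\Big\| .
$$

Set $A=\mathbb I\{\Delta(\alpha)<\Delta(\alpha')\}+\frac12\mathbb I\{\Delta(\alpha)=\Delta(\alpha')\}$. This is a randomization test in the sense of Dwass (1957). Its mean is exactly $1/2$ when all slots have one class, and it is rarely positive when two slots have distant classes.

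**(2) Band weights.** Group the rows of $\mathcal R_2$ on which every pattern in $\Gamma$ is constant. There are at most $K$ maximal groups, each with at least $N/(2\kappa)$ rows. For a group $G$ and a band $b$, toss a coin with success probability $1/2+\chi_b(X_i^1)/(2B_1)$ for each $i\in G$.

Given $\ell_1$, the number of successes is binomial. Its success probability is $1/2+1/(2B_1)$ if $\gamma_{\ell_1}$ equals $b$ on $G$, and $1/2$ otherwise. Let $E_{G,b}$ be the event that the success fraction exceeds $1/2+1/(4B_1)$. Let $a_{G,1}$ and $a_{G,0}$ be its known probabilities in the two cases. For $\gamma\in\Gamma$, set

$$
\omega_\gamma=\prod_G\frac{\mathbb I(E_{G,\gamma(G)})-a_{G,0}}{a_{G,1}-a_{G,0}} .
$$

**(3) Averaged cells.** Fix one density $p_b^\circ$ from each band and define $\Xi_b(f)=\Pi_bf+\{1-\chi_b(f)\}p_b^\circ$. This function has integral one. For each target row, set

$$
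\hat p_i^\gamma=\frac1r\sum_{u=1}^r\Xi_{\gamma(i)}(X_i^u).
$$

**(4) Column estimate.** Set

$$
\hat q_P=2A\sum_{\gamma\in\Gamma}\omega_\gamma\bigotimes_{i=1}^n\hat p_i^\gamma .
$$

Write $\tilde q=\sum_\ell\rho_\ell\bigotimes_{i\le n}\tilde p_{Z_i\ell}$, and write $\|U\|_4=(\mathrm EU^4)^{1/4}$ for a real random variable $U$.

**Proposition 1 (Column estimate).** *There are $r$ and $C_1$, depending only on $(K,L,\kappa)$, such that the following hold whenever $N\ge C_1n$. For every $\xi\in\mathcal C(\rho)$, every $P\in\mathcal P$ and every bounded measurable $g:\mathbb R^n\to\mathbb R$,*

$$
\sum_{P'}\xi_{P'}\,\mathrm E\hat q_{P'}=\tilde q,\qquad \Big\|\int g\,\hat q_P\Big\|_4\le B\|g\|_{L^2(q)},\qquad \Pr\Big(\int\hat q_P\ge\tfrac12\Big)\ge c .
$$

The middle bound is the reason that all signal scales can be treated together. Mixing classes at distance $\delta$ inflates the norm by at most $e^{Bn\delta^2}$. The agreement weight contributes a factor of order $e^{-cN\delta^2/r^2}$. When $N$ is a large multiple of $n$, the product is bounded for every $\delta$.

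### 3.4 From columns to the statistic

Fix $r$ as in Proposition 1, and fix $P_0\in\mathcal P$. After computing all $\hat q_P$ from one group, inspect further groups until one has $\int\hat q_{P_0}\ge1/2$. Let $\hat q^\circ$ be that estimate divided by its integral. Then

$$
\bar q_P=\hat q_P+\Big(1-\int\hat q_P\Big)\hat q^\circ
$$

has integral exactly one. Repeat the procedure to obtain $M\ge m$ independent families $(\bar q_{P,t})_{P\in\mathcal P}$, $t=1,\dots,M$. For now, the supply of columns is taken to be unlimited.

For a bounded function $\varphi$ of $m$ columns, define the U-statistic

$$
U_\xi(\varphi)=\frac{(M-m)!}{M!}\sum_{t_1,\dots,t_m\ \mathrm{distinct}}\ \int\varphi\ \bigotimes_{j=1}^m\Big(\sum_P\xi_P\bar q_{P,t_j}\Big).
$$

Let $Q=q^{\otimes m}$ be the conditional law of the complete matrix, and put

$$
\operatorname{err}(\varphi)=\sup_{\xi\in\mathcal C(\rho)}\Big|U_\xi(\varphi)-\int\varphi\,dQ\Big| .
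$$

**Proposition 2 (Matrix estimate).** *There is $B$ such that, if $\eta=B(\sqrt{m/M}+\nu^{-1})\le1/2$, then $\|\operatorname{err}(\varphi)\|_4\le2\eta\|\varphi\|_{L^2(Q)}$ for every bounded measurable $\varphi$.*

The set $\mathcal C(\rho)$ is unknown, and under weak signal $\rho$ may not be estimable. We avoid estimating it by a min–max rule, similar to the one by which Juditsky and Nemirovski (2020) combine pairwise estimates:

$$
\widehat U(\varphi)=\inf_{\rho'}\ \sup_{\xi\in\mathcal C(\rho')}U_\xi(\varphi).
$$

The infimum is over probability vectors with entries at least $1/\kappa$. Choosing $\rho'=\rho$ bounds $\widehat U$ from above. Since every $\mathcal C(\rho')$ meets $\mathcal C(\rho)$, we also get a bound from below. Hence

$$
\Big|\widehat U(\varphi)-\int\varphi\,dQ\Big|\le\operatorname{err}(\varphi).\tag{1}
$$

The statistic $\widehat U(\varphi)$ is measurable, being a continuous function of the coefficients of the polynomial $\xi\mapsto U_\xi(\varphi)$.

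Finally, let $\varphi_t(y)=\Pr(T\le t\mid Y=y)$, draw $\zeta$ uniformly from $(0,1)$, and set

$$
\widetilde T=\inf\{t\in\mathbb Q:\widehat U(\varphi_t)\ge\zeta\}.\tag{2}
$$

Set $\widetilde T=0$ if this value is infinite, if the columns run out, or if an earlier step is undefined.

## 4 Limits of the comparison

Suppose that every cell is left censored at the same finite limit. Let $\iota\in(0,1)$ be the Fisher information for the mean in one report at $(\mu,\sigma^2)=(0,1)$, with the variance known. An exact cell has information one.

**Proposition 3 (Two obstructions).**

*(a) For this design and every $C\in[1,1/\iota)$, there are $\theta_n,\theta_n'$ satisfying Assumption 2 with $K=3$, $L=2$ and a fixed $\kappa$, such that*

$$
\mathrm{TV}(\mathbb P^Y_{\theta_n,n,n},\mathbb P^Y_{\theta'_n,n,n})\to1,\qquad \mathrm{TV}(\mathbb P^D_{\theta_n,\lfloor Cn\rfloor,\lfloor Cn\rfloor},\mathbb P^D_{\theta'_n,\lfloor Cn\rfloor,\lfloor Cn\rfloor})\to0 .
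$$

*(b) Theorem 1 is false if the lower bound on the class proportions is removed.*

With $C=1$, part (a) rules out any size-independent modulus of continuity for reporting equivalence at a common size. With known labels and variances, about $1/\iota$ times as many cells compensate for censoring. Part (a) shows that with latent labels a factor of $1/\iota^2$ can be necessary.

## 5 Discussion

We showed that Type I censoring costs at most a constant factor in each dimension of a Gaussian latent block model. The comparison covers every real statistic, every matrix shape and every signal strength. A complete-data guarantee for a block mean, a contrast or the class numbers therefore gives a censored-data guarantee with no further analysis.

The construction uses only whether a report falls in its window $I_{ij}$ and, if so, its value. The actual limits may therefore be unknown or depend on the latent classes, provided that the fixed windows lie between them. Both situations were raised by Fang, Liu and Zhang (2026).

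The result concerns information rather than computation. The constant $C$ comes from compactness and finite generation and is not explicit, and $\widetilde T$ is not claimed to be efficiently computable. The theorem reproduces one real statistic at a time, and its conditional form covers only the labels of the shorter dimension. It remains open whether a constant enlargement suffices to simulate the entire complete matrix in total variation.

# Supplementary Appendix

## A Proofs for Sections 2 to 4

### A.1 Proof of Lemma 1

We first control sums of Gaussians whose parameters nearly coincide. Let $h_j(\alpha,\beta)$ be the $j$th derivative at zero of $y\mapsto e^{\alpha y+\beta y^2/2}$. It is a homogeneous polynomial of degree $j$ when $\alpha$ has weight one and $\beta$ has weight two.

The vectors $(h_j(\alpha_k,\beta_k))_{k\le J}$ lie in the Noetherian module $\mathbb R[\boldsymbol\alpha,\boldsymbol\beta]^J$. Hence there are $d$ and polynomials $Q_0,\dots,Q_d$ with

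$$
h_{d+1}(\alpha_k,\beta_k)=\sum_{i=0}^dQ_i(\boldsymbol\alpha,\boldsymbol\beta)\,h_i(\alpha_k,\beta_k),\qquad k\le J.
$$

Keeping homogeneous parts, we may take $Q_i$ of weighted degree $d+1-i$. The $j$th derivative of the exponential at $y$ is $h_j(\alpha+\beta y,\beta)e^{\alpha y+\beta y^2/2}$. Every function $g(y)=\sum_{k\le J}a_ke^{\alpha_ky+\beta_ky^2/2}$ therefore solves

$$
g^{(d+1)}(y)=\sum_{i=0}^dQ_i(\boldsymbol\alpha+y\boldsymbol\beta,\boldsymbol\beta)\,g^{(i)}(y).\tag{A1}
$$

Write $[g]=\max_{i\le d}|g^{(i)}(0)|$. Suppose that $|\alpha_k|,|\beta_k|\le\delta\le1$. Fix $y$ and put $\lambda=1+\delta|y|$. Between $0$ and $y$, the $i$th coefficient in (A1) is $O(\lambda^{d+1-i})$. Gronwall's inequality for the vector $(\lambda^{-i}g^{(i)})_{i\le d}$ gives

$$
|g(y)|\le B_J\,[g]\exp\{B_J(|y|+\delta y^2)\},\tag{A2}
$$

where $B_J$ depends only on $J$. As $\delta\to0$, the coefficients in (A1) tend to zero locally uniformly. Solutions with convergent initial values thus converge locally uniformly to the polynomial of degree at most $d$ with the limiting initial values.

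Now take any sequence of sets $S_t$ and nonzero functions $f_t$ in their spans. Pass to a subsequence along which the number of points and their division into bands are constant and every point converges. Let $s_1,\dots,s_e$ be the distinct limits. Points with the same limit eventually lie in one band.

Collect terms by their limits to write $f_t=\sum_{a\le e}g_{t,a}p_{s_a}$. Each $g_{t,a}$ has the form above with $\delta\to0$. Rescale $f_t$ so that $\max_a[g_{t,a}]=1$, which is possible by (A2). Along a further subsequence, $f_t$ converges locally uniformly to $f=\sum_aG_ap_{s_a}$, where the polynomials $G_a$ are not all zero.

Among the nonzero terms, the one with the largest variance, and then the largest mean, dominates as $y\to\infty$. Thus $f\ne0$. Since $f$ is analytic, $\liminf_t\|f_t\|_{L^2(I)}>0$ for every $I\in\mathcal I$.

By (A2), $\|f_t\|_\infty$ and $\|f_t\|$ stay bounded. If $s$ is compatible with the band of group $a$, then

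$$
\frac1{\sigma_a^2}-\frac1{2\sigma^2}\ge\frac1{4\sigma_a^2}-o(1).
$$

Hence (A2) also bounds $\|g_{t,a}p_{s_a}\|_s$ uniformly in such $s$, and so bounds $\|\Pi_bf_t\|_s$. Neither ratio in the lemma can therefore tend to infinity along any sequence. ∎

### A.2 Proof of Lemma 2

*Preliminary estimates.* Choose $I\in\mathcal I$ contained in the windows of a set $E$ of at least $\nu/|\mathcal I|$ cells of the first submatrix. Let $w_{k\ell}$ be the fraction of these cells in block $(k,\ell)$. Its mean is at least $\kappa^{-2}$. Cells that share neither a row nor a column have independent labels, so its variance is at most $B/C'$. With probability tending to one, every $w_{k\ell}$ is at least $1/(2\kappa^2)$.

Put $f=\sum w_{k\ell}p_{k\ell}$ and $G_f(t)=\int_{I\cap(-\infty,t]}f$. Given the labels, the fraction of cells of $E$ with a report in $I\cap(-\infty,t]$ has mean $G_f(t)$ and variance at most $B/\nu$. Choose a mixture $\hat f$ of $KL$ densities with parameters in $\mathcal S$ so that $G_{\hat f}$ minimizes the $L^2(I)$ distance to this empirical function, up to $1/\nu$. Let $\widehat S$ be its set of parameters.

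With probability tending to one, $\|G_f-G_{\hat f}\|_{L^2(I)}\le B\nu^{-1/4}$. The second derivative of this difference is bounded on $I$. The interpolation inequality $\|G'\|^2\le B\|G\|(\|G\|+\|G''\|)$ in $L^2(I)$ then gives $\|f-\hat f\|_{L^2(I)}\le B\nu^{-1/8}$. Apply Lemma 1 with $2KL$ points, and use the Cauchy–Schwarz inequality in each band. Every fixed moment of $f-\hat f$ is then $O(\nu^{-1/8})$.

We now argue as in Belkin and Sinha (2010). The moments of $f-\hat f$ are polynomials in the parameters of the two mixtures. By Hilbert's basis theorem, they all vanish once a fixed finite number of them do. In that case $f=\hat f$, because Gaussian mixtures are determined by their moments. Linear independence of Gaussian densities then gives

$$
\sum_{k,\ell} w_{k\ell}\operatorname{dist}(s_{k\ell},\widehat S)=0.
$$

The Łojasiewicz inequality states that if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set and $F_2$ vanishes wherever $F_1$ does, then $|F_2|^j\le B|F_1|$ for some $j$ and $B$ (Bochnak, Coste and Roy, 1998, Section 2.6). Apply it to the norm of the finitely many moments and to the displayed sum. For some $a=a(K,L,\kappa)>0$ and all large $C'$, every $s_{k\ell}$ is within $h=\nu^{-a}$ of $\widehat S$.

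*Interpolation.* Choose an integer $d\ge1$ with $a(d+1)\ge2$. Around each point of $\widehat S$, place an equally spaced $(d+1)\times(d+1)$ grid on the square of half-width $h$. Let $S$ be the union of these grids, so that $J=KL(d+1)^2$. For small $h$, each grid lies in $\mathcal S^+$ and in one band. Every point of its square is compatible with that band, because $e^{1/4}<3/2$.

For each block, choose a square containing $s_{k\ell}$. Let $\tilde p_{k\ell}$ be the Lagrange interpolant of $s\mapsto p_s$ on its grid, evaluated at $s_{k\ell}$. The interpolation weights sum to one, are bounded in terms of $d$, and reproduce polynomials of degree $d$. Near $s_{k\ell}$, the derivatives of $s\mapsto p_s$ of order $d+1$ are uniformly bounded in $\|\cdot\|_{s_{k\ell}}$. Taylor's theorem bounds the error by $Bh^{d+1}\le B\nu^{-2}$. This proves (a).

*Surrogates.* Let $f_1,\dots,f_e$ be an orthonormal basis of $V$. For a given cell, choose $I\in\mathcal I$ inside its window. By Lemma 1, there are $g_1,\dots,g_e\in V$ with

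$$
\int_Ig_uf=\langle f_u,f\rangle\quad(f\in V),\qquad \|g_u\|_{L^2(I)}\le B_0,\qquad\|g_u\|_\infty\le B_0^2 .
$$

Draw $u$ uniformly from $\{1,\dots,e\}$. Draw a sign with mean $g_u(D_{ij})/(2B_0^2)$ if $D_{ij}\in I$, and with mean zero otherwise. Let $X_{ij}$ be $2eB_0^2f_u$ times that sign. By Assumption 1, in block $(k,\ell)$,

$$
\Pr(X_{ij}=\pm2eB_0^2f_u)=\frac1{2e}\Big(1\pm\frac1{2B_0^2}\int_Ig_up_{k\ell}\Big).
$$

Define $\mathcal L_{k\ell}$ by replacing the integral with $\int_Ig_u\tilde p_{k\ell}=\langle f_u,\tilde p_{k\ell}\rangle$. Since $\int|f|\le\|f\|_s$, this changes the probabilities by $O(\nu^{-2})$, and they remain positive for large $C'$. The new law does not depend on the window, and its mean is $\sum_u\langle f_u,\tilde p_{k\ell}\rangle f_u=\tilde p_{k\ell}$. ∎

### A.3 Proof of Lemma 3

Finite generation of algebras of weighted power sums goes back to Sergeev and Veselov (2004). We need a form that is uniform in the weights and holds for two weight vectors at once.

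Treat $\rho$ and $\rho'$ as indeterminates. Let $\mathcal A$ be the polynomial ring $\mathbb R[\rho,\rho']$ with all nonempty subset sums of $\rho$ and of $\rho'$ inverted. It is Noetherian. For $j\ge1$, put

$$
m_j(x)=\sum_\ell\rho_\ell x_\ell^j,\qquad m_j'(x)=\sum_\ell\rho'_\ell x_\ell^j .
$$

Suppose that $m_1=\dots=m_L=0$ at a complex point. By the Vandermonde determinant, each nonzero value among the $x_\ell$ carries total weight zero. If no subset sum of $\rho$ vanishes, then $x=0$. By the Nullstellensatz, a power of each $x_\ell$ lies in the ideal of $\mathcal A[x]$ generated by $m_1,\dots,m_L$.

Taking homogeneous parts, every monomial of sufficiently high degree in $x$ is a combination of $m_1,\dots,m_L$ with coefficients of lower degree. By induction on the degree, $\mathcal A[x]$ is a finitely generated module over $\mathcal A[m_1,\dots,m_L]$. The same holds for the $m_j'$.

Let the polynomial ring $\mathcal A[t_1,\dots,t_L]$ act on $\mathcal A[x]^2$, with $t_j$ multiplying the two coordinates by $m_j$ and $m_j'$. This module is finitely generated, hence Noetherian. Its submodule generated by all pairs $(m_j,m_j')$ is therefore generated by those with $j\le r_0$, for some $r_0\ge L$. For every $r$ there is thus one polynomial $\Phi_r$ over $\mathcal A$ with

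$$
m_r=\Phi_r(m_1,\dots,m_{r_0}),\qquad m_r'=\Phi_r(m'_1,\dots,m'_{r_0}).
$$

We may keep only the monomials $m_{j_1}\cdots m_{j_a}$ with $j_1+\dots+j_a=r$. The coefficients are continuous, hence bounded, on the compact set of admissible pairs $(\rho,\rho')$.

Such a monomial equals $\int\prod_ux_{\ell_u}\,d\Lambda_P^\rho$ for every $P$ with part sizes $j_1,\dots,j_a$. Define $\xi$ by dividing its coefficient equally among those partitions. The signed measures $\sum_P\xi_P\Lambda_P^\rho$ and $\Lambda_*^\rho$ are invariant under permutations of the slots and have the same generating polynomial $m_r(x)$. They are therefore equal. The same $\xi$ works for $\rho'$. ∎

### A.4 Proof of Lemma 4

Hoeffding's inequality gives (a). It also shows that every column class has at least $N/(2\kappa)$ pilot columns, except with probability $Be^{-cN}$.

For (b), we use the usual spectral projection argument (McSherry, 2001). Regard the pilot surrogates on $\mathcal R_1$ as a linear map $\mathbf X:\mathbb R^N\to V^{\mathcal R_1}$. Given the labels, write $\mathbf X=\mathbf M+\mathbf E$, where $\mathbf M$ has columns $v_{W_j}$ and rank at most $L$.

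For unit vectors $x$ and $y$, the quantity $\langle x,\mathbf Ey\rangle$ is a sum of independent centered terms bounded by $B\|x_i\||y_j|$. Both spaces have dimension at most $JN$. Hoeffding's inequality and a union bound over $1/4$-nets give $\|\mathbf E\|_{\rm op}\le B\sqrt N$, except with probability $e^{-N}$.

Let $H$ project onto the leading $L$ left singular vectors of $\mathbf X$. Since $\mathbf M$ has rank at most $L$, we have $\|(\mathrm{Id}-H)\mathbf X\|_{\rm op}\le\|\mathbf E\|_{\rm op}$. Hence $\|(\mathrm{Id}-H)\mathbf M\|_{\rm op}\le2\|\mathbf E\|_{\rm op}$. Each $v_\ell$ occurs in at least $N/(2\kappa)$ columns of $\mathbf M$, and (b) follows.

For (c), take $a\le L$ distinct rows $i_1,\dots,i_a$ among the target rows and $\mathcal R_2$, and bands $b_1,\dots,b_a$. Given the row labels, the products $\prod_{u\le a}\chi_{b_u}(X_{i_uj})$ are bounded and independent over the pilot columns. Their mean is

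$$
\sum_\ell\rho_\ell\,\mathbb I\{\gamma_\ell(i_u)=b_u\text{ for all }u\},
$$

which is zero or at least $1/\kappa$. Thresholding the averages at $1/(2\kappa)$ decides every case correctly, except with probability $BN^Le^{-cN}$. This gives the restrictions of $\Gamma$ to all sets of at most $L$ rows.

These restrictions determine $\Gamma$. Indeed, if $\gamma\notin\Gamma$, choose for each $\ell$ a row where $\gamma$ differs from $\gamma_\ell$. On the chosen rows, $\gamma$ agrees with no member of $\Gamma$. ∎

### A.5 Proof of Proposition 1

We use two standard facts from the theory of hypercontractivity (Bonami, 1970). First, if $\mathrm E(U'\mid U)=0$, then

$$
\|U+U'\|_4^2\le\|U\|_4^2+4\|U'\|_4^2.\tag{A3}
$$

To see this, put $a=\|U\|_4$ and $a'=\|U'\|_4$. Expansion and Hölder's inequality give $\mathrm E(U+U')^4\le a^4+6a^2a'^2+4aa'^3+a'^4\le(a^2+4a'^2)^2$.

Second, let $f_1,\dots,f_j$ be independent random integrable functions with $\|\int gf_i\|_4\le\lambda_i\|g\|_{L^2(p_i)}$ for all bounded $g$, where the $p_i$ are probability densities. Then

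$$
\Big\|\int g\bigotimes_if_i\Big\|_4\le\Big(\prod_i\lambda_i\Big)\|g\|_{L^2(\otimes_ip_i)}.\tag{A4}
$$

For two factors, condition on $f_2$ and apply the first bound. Minkowski's integral inequality then bounds the squared left side by $\lambda_1^2\int\|\int g(y,\cdot)f_2\|_4^2\,p_1(y)\,dy$, and the second bound applies. Induction gives (A4).

Until the last step of the proof, condition on the classes of the columns in the group. The weight $A$, the weights $\omega_\gamma$ and the functions $\hat p_i^\gamma$ use disjoint sets of rows, so the three families are independent. The constants $B$ and $c$ do not depend on $r$ until $r$ is fixed. Put

$$
\delta=\max_{k,u,u'}\|\tilde p_{k\ell_u}-\tilde p_{k\ell_{u'}}\| .
$$

*The agreement weight.* The pairs $(\alpha(i),x_i)$ are independent. Given $\alpha(i)=u$, the variable $x_i$ has law $\mathcal L_{Z_i\ell_u}$. Thus $\mathrm EA$ depends on $(\ell_1,\dots,\ell_r)$ but not on $P$. If all $\ell_u$ are equal, then $(x_i)$ is independent of $(\alpha,\alpha')$, and symmetry gives $\mathrm EA=1/2$.

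Let $H_i$ be the restriction of $H$ to the $i$th copy of $V$. Then $\sum_i\|H_i\|_{\rm op}^2\le\operatorname{tr}H\le L$. Each vector in the definition of $\Delta$ lies in a space of dimension at most $L$, and is a sum of independent terms bounded by $B\|H_i\|_{\rm op}$. By Hoeffding's inequality, it deviates from its mean by at least $t$ with probability at most $Be^{-ct^2}$.

The mean is zero for $\alpha'$ and is $H(v_{\ell_u}-v_{\ell_{u'}})/r$ for $\alpha$. By Lemma 4, some mean of the second kind has norm at least

$$
t_0=\max\{0,\ \delta\sqrt{N/(2\kappa)}-B\}/r .
$$

If $A>0$, then $\Delta(\alpha)\le t_0/2$ or $\Delta(\alpha')\ge t_0/2$. Therefore

$$
\|A\|_4\le B\sqrt r\exp(-cN\delta^2/r^2).\tag{A5}
$$

*The band weights.* The factors of $\omega_\gamma$ are independent, with means $\mathbb I\{\gamma(G)=\gamma_{\ell_1}(G)\}$. Every row class occurs in $\mathcal R_2$, so a member of $\Gamma$ is determined by its values there. Also, $a_{G,0}$ and $1-a_{G,1}$ are at most $e^{-cN}$. For large $N$,

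$$
\mathrm E\omega_\gamma=\mathbb I\{\gamma=\gamma_{\ell_1}\},\qquad|\omega_\gamma|\le2^K,\qquad\|\omega_\gamma\|_4\le Be^{-cN}\ \text{ if }\gamma\ne\gamma_{\ell_1}.\tag{A6}
$$

*The averaged cells.* Fix $\gamma\in\Gamma$, a class $\ell$ with $\gamma_\ell=\gamma$, and a target row $i$. Write $s=s_{Z_i\ell}$. By Lemma 1, the affine map $\Xi_{\gamma(i)}$ is $B$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_s$. It fixes $\tilde p_{Z_i\ell}$. Hence

$$
\beta:=\|\mathrm E\hat p_i^\gamma-p_s\|_s\le B\delta_\ell+B\nu^{-2},\qquad\delta_\ell=\max_{k,u}\|\tilde p_{k\ell_u}-\tilde p_{k\ell}\| .
$$

Let $g:\mathbb R\to\mathbb R$ be bounded, with mean $a$ and standard deviation $v$ under $p_s$. Since $\hat p_i^\gamma$ has integral one,

$$
\int g\hat p_i^\gamma=a+\int(g-a)(\mathrm E\hat p_i^\gamma-p_s)+\int(g-a)(\hat p_i^\gamma-\mathrm E\hat p_i^\gamma).
$$

The second term is at most $\beta v$ in absolute value. The third is a sum of independent centered terms, one for each part of $P$. A part of size $j\le r_0$ contributes at most $Bvj/r$ in absolute value. By (A3),

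$$
\Big\|\int g\hat p_i^\gamma\Big\|_4^2\le(|a|+\beta v)^2+\frac{Br_0}r\,v^2 .
$$

Fix $r$ so that $Br_0/r\le1/2$. The Cauchy–Schwarz inequality gives $(|a|+\beta v)^2\le(1+2\beta^2)(a^2+v^2/2)$. The right side is thus at most $(1+2\beta^2)\|g\|^2_{L^2(p_s)}$.

Now use (A4), $n\le\nu$ and $q_\ell\le\kappa q$. For bounded $g$ on $\mathbb R^n$,

$$
\Big\|\int g\bigotimes_i\hat p_i^\gamma\Big\|_4\le B\exp(Bn\delta_\ell^2)\|g\|_{L^2(q)}.\tag{A7}
$$

*The three assertions.* For $\gamma=\gamma_{\ell_1}$, take $\ell=\ell_1$, so that $\delta_\ell\le\delta$, and combine (A5) with (A7). For the other patterns, use $\delta_\ell\le B$ and combine (A6) with (A7). This gives

$$
\Big\|\int g\hat q_P\Big\|_4\le B\Big\{\sqrt r\,e^{(Bn-cN/r^2)\delta^2}+e^{Bn-cN}\Big\}\|g\|_{L^2(q)} .
$$

Both exponents are nonpositive when $N\ge C_1n$ and $C_1$ is large. Averaging over the column classes proves the second assertion.

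The conditional mean of $\hat q_P$ is

$$
\Psi(\ell_1,\dots,\ell_r)=2\,(\mathrm EA)\bigotimes_{i=1}^n\frac1r\sum_{u=1}^r\Xi_{\gamma_{\ell_1}(i)}(\tilde p_{Z_i\ell_u}).
$$

This function does not depend on $P$, and $\Psi(\ell,\dots,\ell)=\bigotimes_i\tilde p_{Z_i\ell}$. For $\xi\in\mathcal C(\rho)$,

$$
\sum_P\xi_P\,\mathrm E\hat q_P=\sum_P\xi_P\int\Psi\,d\Lambda_P^\rho=\int\Psi\,d\Lambda_*^\rho=\tilde q .
$$

This is the first assertion.

Finally, $\int\hat q_P=2A\sum_\gamma\omega_\gamma$ is bounded by a constant. It has conditional mean one when all $r$ columns have the same class, an event of probability at least $\kappa^{-r}$. The third assertion follows. ∎

### A.6 Proof of Proposition 2

The estimate $\hat q^\circ$ is obtained by conditioning on an event of probability at least $c$ and dividing by a number at least $1/2$. It therefore satisfies the norm bound of Proposition 1 with a larger $B$. Since $\int\hat q_P$ is bounded, so does $\bar q_P$.

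For $\xi\in\mathcal C(\rho)$ we have $\sum_P\xi_P=1$ and $\int\tilde q=1$. Independence of $\hat q^\circ$ then gives $\sum_P\xi_P\mathrm E\bar q_P=\tilde q$. Put $e_{P,t}=\bar q_{P,t}-\mathrm E\bar q_{P,t}$ and $e_0=\tilde q-q$. Then

$$
\sum_P\xi_P\bar q_{P,t}-q=e_0+\sum_P\xi_Pe_{P,t},\qquad\Big\|\int ge_{P,t}\Big\|_4\le B\|g\|_{L^2(q)}.\tag{A8}
$$

By Lemma 2(a),

$$
\int\frac{(\bigotimes_i\tilde p_{Z_i\ell}-q_\ell)^2}{q_\ell}\le(1+B\nu^{-4})^n-1 .
$$

Hence $|\int ge_0|\le\beta_0\|g\|_{L^2(q)}$, where $\beta_0=B\sqrt n\,\nu^{-2}$.

We also need an extension of (A3). Suppose that $h_E$ is a function of the independent families indexed by $E\subset\{1,\dots,M\}$, and has mean zero in each of them separately. Then

$$
\Big\|\sum_Eh_E\Big\|_4^2\le\sum_E4^{|E|}\|h_E\|_4^2.\tag{A9}
$$

To prove this, split the sum according to whether $M\in E$ and apply (A3). Repeat within both sums for the indices $M-1,\dots,1$.

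Symmetrizing $\varphi$ over its columns does not change $\operatorname{err}(\varphi)$ and does not increase its norm. We may thus use the decomposition of Hoeffding (1948),

$$
\varphi=\sum_{E\subset\{1,\dots,m\}}\varphi^{(|E|)}(y_E),\qquad\|\varphi\|_{L^2(Q)}^2=\sum_{j=0}^m\binom mj\|\varphi^{(j)}\|^2_{L^2(q^{\otimes j})}.
$$

Here $\varphi^{(0)}=\int\varphi\,dQ$. For $j\ge1$, the function $\varphi^{(j)}$ is symmetric and integrates to zero against $q$ in each argument.

Each $\sum_P\xi_P\bar q_{P,t}$ has integral one, so the arguments outside $E$ integrate out. In the remaining arguments we may subtract $q$. Expanding by (A8) gives

$$
U_\xi(\varphi)-\varphi^{(0)}=\sum_{j=1}^m\binom mj\sum_{i=0}^j\binom ji\sum_{P_1,\dots,P_i}\xi_{P_1}\cdots\xi_{P_i}\,S_{j,P_1,\dots,P_i},
$$

where $S_{j,P_1,\dots,P_i}$ is the average, over distinct $t_1,\dots,t_i$, of

$$
\int\varphi^{(j)}\ e_{P_1,t_1}\otimes\dots\otimes e_{P_i,t_i}\otimes e_0^{\otimes(j-i)} .
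$$

These averages do not depend on $\xi$. Group their terms by the set $\{t_1,\dots,t_i\}$ and apply (A4) and (A9):

$$
\|S_{j,P_1,\dots,P_i}\|_4\le\binom Mi^{-1/2}B^i\beta_0^{\,j-i}\|\varphi^{(j)}\|_{L^2(q^{\otimes j})}.
$$

Since $r$ is fixed, both $|\mathcal P|$ and the bound on $|\xi_P|$ are constants. Moreover,

$$
\binom mj\Big/\binom Mi\le m^{j-i}\binom mi\Big/\binom Mi\le m^{j-i}\Big(\frac mM\Big)^i .
$$

Taking absolute values term by term and summing over $i$, we obtain

$$
\|\operatorname{err}(\varphi)\|_4\le\sum_{j\ge1}\Big(B\sqrt{m/M}+\beta_0\sqrt m\Big)^j\binom mj^{1/2}\|\varphi^{(j)}\|_{L^2(q^{\otimes j})} .
$$

Since $\beta_0\sqrt m\le B/\nu$, the right side is at most $\sum_{j\ge1}\eta^j\|\varphi\|_{L^2(Q)}\le2\eta\|\varphi\|_{L^2(Q)}$. ∎

### A.7 Proof of Theorem 1 and Corollary 1

Work under the conditioning of Section 3.3. The function $F(t)=\int\varphi_t\,dQ$ is the distribution function of $T$ given the target labels. For $t'\le t$ we have $0\le\varphi_t-\varphi_{t'}\le1$, so

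$$
\|\varphi_t-\varphi_{t'}\|^2_{L^2(Q)}\le F(t)-F(t').
$$

Fix a finite set of rationals. For $t$ in this set and $j\ge0$, let $t_j$ be its smallest element with $\lfloor2^jF(t_j)\rfloor=\lfloor2^jF(t)\rfloor$. There are at most $2^j+1$ values of $t_j$, and $t_j$ determines $t_{j-1}$. Also, $\|\varphi_{t_j}-\varphi_{t_{j-1}}\|^2_{L^2(Q)}\le2^{1-j}$, and $\varphi_{t_j}=\varphi_t$ almost everywhere for large $j$.

The map $\operatorname{err}$ is a seminorm. Proposition 2 therefore gives

$$
\Big\|\max_t\operatorname{err}(\varphi_t)\Big\|_4\le2\eta\Big\{2^{1/4}+\sum_{j\ge1}(2^j+1)^{1/4}2^{(1-j)/2}\Big\}\le B\eta .
$$

By monotone convergence and (1),

$$
\Big\|\sup_{t\in\mathbb Q}|\widehat U(\varphi_t)-F(t)|\Big\|_4\le B\eta.\tag{A10}
$$

Assume $\varepsilon<1$ and let $\varepsilon'=\varepsilon/10$. Choose the constants in the following order.

1. Take $N=C_2n$, with $C_2\ge C_1$ so large that Lemma 4 fails with probability at most $\varepsilon'$ for every $n\ge1$.
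2. Take $M=C_3m$, with $C_3$ so large that, for all large $C'$, the supremum in (A10) exceeds $\varepsilon'$ with probability at most $\varepsilon'$.
3. Take $C'\ge1+2C_2$ so large that Lemma 2 fails with probability at most $\varepsilon'$, replacing the surrogate laws costs at most $\varepsilon'$, and the columns run out with probability at most $\varepsilon'$.

The last requirement can be met by Markov's inequality. The expected number of columns used is at most $N+BM$, which is at most $(C_2+BC_3)m$ because $n\le m$. None of these choices depends on $n$, $m$, $T$, $\theta$, the target labels or the design.

Suppose that the supremum in (A10) is at most $\varepsilon'$ and that $\varepsilon'<\zeta<1-\varepsilon'$. With $F^{-1}$ the quantile function, (2) gives

$$
F^{-1}(\zeta-\varepsilon')\le\widetilde T\le F^{-1}(\zeta+\varepsilon').
$$

The exceptional events and the replacement cost total at most $7\varepsilon'$. Given the target labels, it follows that $|\Pr(\widetilde T\le t)-F(t)|\le8\varepsilon'$ for every $t$. Numbering the target rows first gives the conditional statement of Theorem 1. Averaging over their labels gives the unconditional statement.

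For Corollary 1(a), code the decisions by integers and apply the theorem with accuracy $\varepsilon/2$.

For (b), apply the theorem with accuracy $1/24$ on each of an odd number of diagonal submatrices. The resulting statistics are independent, and each lies in $E$ with probability at least $7/12$. By Hoeffding's inequality, the median of $O(\log(2/\varepsilon))$ of them lies in $E$ with probability at least $1-\varepsilon$.

For (c), apply (a) with accuracy $\varepsilon/4$ to the indicator of an event attaining the total variation distance. The average over $O(\varepsilon^{-2}\log(2/\varepsilon))$ diagonal submatrices separates $\theta$ from $\theta'$ with total error probability at most $\varepsilon$. ∎

### A.8 Proof of Proposition 3

*Part (a).* Choose $\lambda>1$ with $\lambda C\iota<1$. In both models, cell $(i,j)$ has variance one and mean $\sqrt{\lambda/n}\,u_iv_j$, where $v_j$ is uniform on $\{-1,1\}$. Under $\theta_n$, the variable $u_i$ is uniform on $\{-1,1\}$. Under $\theta_n'$, it is uniform on $\{0,\pm\sqrt{3/2}\}$. In both models $\mathrm Eu_i^2=1$, while $\mathrm Eu_i^4$ equals $1$ and $3/2$, respectively.

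For the complete matrix, we use the following result of Benaych-Georges and Nadakuditi (2012). Add a rank-one matrix with singular value tending to $\vartheta$ to an independent $\lfloor an\rfloor\times n$ matrix of independent $\mathcal N(0,1/n)$ entries, where $0<a\le1$. If $\vartheta>a^{1/4}$, the squared inner product of the leading right singular vector with the planted one converges in probability to a positive constant that depends only on $(\vartheta,a)$.

Choose $a<1$ with $a\lambda^2>1$. Apply this result to the first $\lfloor an\rfloor$ rows of $Y/\sqrt n$, for which $\vartheta=\sqrt{a\lambda}$. The leading right singular vector $\hat v$ satisfies $\langle\hat v,v\rangle^2/n\to w>0$, with the same $w$ in both models.

For the remaining rows, $\langle Y_i,\hat v\rangle$ equals $\sqrt{\lambda/n}\,\langle v,\hat v\rangle u_i$ plus an independent standard normal variable. The sample fourth moment of these projections converges in probability to $\lambda^2w^2\,\mathrm Eu_i^4+6\lambda w+3$. The two limits differ, so the total variation distance tends to one.

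For the reports, we use a second moment calculation of the kind in Perry et al. (2018). Put $n'=\lfloor Cn\rfloor$. Let $\mathsf L$ and $\mathsf L'$ be the likelihood ratios of the two $n'\times n'$ models with respect to the model with all means zero.

Let $l_x$ be the likelihood ratio of one report with mean $x$. The function $\psi(x,y)=\log\mathrm E_0(l_xl_y)$ is smooth and symmetric, and vanishes on both axes. Hence

$$
\psi(x,y)=\iota xy+c_1(x^2y+xy^2)+c_2(x^3y+xy^3)+c_3x^2y^2+O\{(|x|+|y|)^5\}.
$$

Each of $\mathrm E_0\mathsf L^2$, $\mathrm E_0\mathsf L\mathsf L'$ and $\mathrm E_0\mathsf L'^2$ has the form

$$
\mathrm E\exp\sum_{i,j\le n'}\psi\big(\sqrt{\lambda/n}\,u_iv_j,\ \sqrt{\lambda/n}\,\tilde u_i\tilde v_j\big),
$$

where $(u,v)$ and $(\tilde u,\tilde v)$ are independent draws from the relevant models. The exponent has four contributions.

- The quadratic term is $\iota\lambda(n'/n)G_nG_n'$, where $G_n=\sum_iu_i\tilde u_i/\sqrt{n'}$ and $G_n'=\sum_jv_j\tilde v_j/\sqrt{n'}$. These converge in law to independent standard normal variables.
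- The cubic terms tend to zero in probability. They are bounded by a constant times $(|\sum_jv_j|+|\sum_j\tilde v_j|)/\sqrt{n'}$, so each of their exponential moments is bounded.
- The quartic terms are bounded and tend in probability to $c_3\lambda^2C^2$.
- The remainder is $O(n^{-1/2})$.

The limit law of the exponent is thus the same in all three cases.

Each product $u_i\tilde u_i$ or $v_j\tilde v_j$ is symmetric, with $2k$th moment at most $(9/4)^{k-1}\le(2k-1)!!$. The moment generating functions of $G_n$ and $G_n'$ are therefore bounded by that of a standard normal variable. For $0<t<1$,

$$
\mathrm Ee^{tG_nG_n'}\le\mathrm Ee^{t^2G_n^2/2}\le(1-t^2)^{-1/2}.
$$

Since $\iota\lambda C<1$, Hölder's inequality gives uniform integrability. The three second moments have one finite limit. Hence $\mathrm E_0(\mathsf L-\mathsf L')^2\to0$, and the total variation distance tends to zero.

*Part (b).* Take one row class and $n=1$, and censor outside $(-1,1)$. In the first model all cells are $\mathcal N(0,1)$. In the second, a column class of proportion $m^{-0.6}$ has $\mathcal N(0,4)$ cells instead.

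An exact cell exceeds $\sqrt{2.2\log m}$ with probability at most $m^{-1.1}$ in the first model and at least $m^{-0.875-o(1)}$ in the second. The complete $1\times m$ laws are therefore asymptotically singular.

For any fixed $C$, the likelihood ratio between the two classes for a censored column of length $C$ is bounded. The chi-squared divergence between the two models is then $O(m^{-1.2})$ for each column. The $Cm$ columns are independent, so the total variation distance between the reported matrices tends to zero. No constant $C$ can satisfy Theorem 1 with $\varepsilon<1/2$. ∎
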